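\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}

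\begin{document}
\title{A sharp threshold for kernel interpolation with free centers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-norm kernel interpolation of $n$ noisy labels is known to be inconsistent in Sobolev norms. We determine how far this remains true when the interpolant may be any combination of $m$ kernel functions, with centers and coefficients that depend arbitrarily on the data. For every Mat\'ern kernel on a closed manifold of dimension $d$, the behavior changes at $m=kn$ for an explicit integer $k$, which is $3$ for the Laplace kernel. Under Gaussian noise and for $0\le t<d/2$, every interpolant with $(k-\epsilon)n$ centers has squared $H^t$ error of order at least $\epsilon^3n^{2t/d}$, up to a vanishing term, and this order is attained for small $\epsilon$. With $kn$ centers, an interpolant can be minimax optimal. Consistency in $H^t$ is possible if and only if $m\ge kn-o(n^{1-2t/(3d)})$. The same integer $k$ is the threshold on Euclidean domains when the hypothesis space has integer smoothness.
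\end{abstract}

\section{Introduction}

A predictor that fits noisy labels exactly can be consistent, as happens for some high-dimensional linear models \citep{bartlett2020}. For the usual kernels in fixed dimension, the known results point the other way. They concern the interpolant of smallest norm, or interpolants whose norm is comparable to it. It is therefore natural to ask whether the failure comes from this choice of interpolant, or from the kernel model itself.

In this paper, we answer this question for Mat\'ern kernels by finding the exact model size at which the failure stops. Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$ on $\cX\times\bR$, where $\cX$ has dimension $d$, and let $f_P^*(x)=\bE[y|x]$. For a fixed kernel $K$, write $K_z=K(\cdot,z)$ and
\begin{equation}\label{model}
\Sigma_m:=\Big\{\sum_{j=1}^m c_jK_{z_j}:\ c_j\in\bR,\ z_j\in\cX\Big\}.
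\end{equation}
We call the points $z_j$ the centers, and we say that $f$ is interpolating if $f(x_i)=y_i$ for all $i$. The minimum-norm interpolant is the interpolating element of $\Sigma_n$ with $z_j=x_j$. The centers are separated from the data in radial basis function networks \citep{poggio1990}, in Gaussian processes with pseudo-inputs \citep{snelson2005} and in large kernel models \citep{abedsoltan2023}. We put no restriction on how the centers and coefficients are computed from the inputs and labels, nor on the size of the coefficients.

For the minimum-norm interpolant, a constant lower bound on the $L^2$ error was proved by \citet{rakhlin2019} for the Laplace kernel in odd dimension, by \citet{buchholz2022} for Sobolev kernels of order $s\in(d/2,3d/4)$, and by \citet{haas2023} for Sobolev dot-product kernels of every order on the sphere. Interpolants of nearly minimal norm were treated, for low smoothness, by \citet{haas2023} and \citet{karhadkar2026}. Under spectral assumptions, \citet{li2024} excluded every polynomial rate of convergence. Our starting point is the work of \citet{yang2025}, who extended their method to the norms between $L^2$ and the hypothesis space. For a Sobolev kernel, \citep[Theorem 3.7]{yang2025} bounds the squared $H^t$ error of the minimum-norm interpolant, averaged over the noise, from below by $n^{2t/d-o(1)}$. None of these arguments applies to (\ref{model}), because an element of $\Sigma_m$ can have arbitrarily large norm and can depend nonlinearly on the labels. A lower bound in terms of model size was given by \citet{holzmuller2021}, but for features that do not depend on the data.

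We show that, for the Mat\'ern kernel with smoothness parameter $a/2>0$, the critical number of centers per observation is
\begin{equation}\label{threshold}
k:=\begin{cases}\lfloor a\rfloor+2,& a\notin\{2,4,6,\dots\},\\ a+1,& a\in\{2,4,6,\dots\}.\end{cases}
\end{equation}
Suppose for the moment that $\cX$ is a closed manifold, the noise is Gaussian, $0\le t<d/2$ and $f_P^*\in H^t$. Theorem \ref{lower theorem} shows that, with any prescribed probability less than one, all interpolating functions with at most $(k-\epsilon)n$ centers satisfy
\begin{equation}\label{informal}
\|f-f_P^*\|_{H^t}^2\ge c\,\epsilon^3n^{2t/d}-o(1).
\end{equation}
Thus the rate of \citet{yang2025} holds, with no loss in the exponent, for every training method and for models up to $k$ times larger. Theorem \ref{upper theorem} shows that this cannot be improved. The order $\epsilon^3n^{2t/d}$ is attained for small $\epsilon$, and with $kn$ centers there is an interpolating estimator that is as accurate as kernel ridge regression. The two theorems determine the number of centers needed for consistency, and for the minimax rate, up to the order of the second term.

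The exponent $3$ can be understood as follows. A cluster of $k$ centers can form an arbitrarily thin spike, which fits one label at no cost, while $k-1$ centers cannot. With $(k-\epsilon)n$ centers, about $\epsilon n$ labels have to be fitted without a spike. The cheapest ones are those whose noise has size $O(\epsilon)$, and each of them costs $\epsilon^2n^{2t/d-1}$. Adding spikes to a good estimator is a known way to obtain benign interpolation \citep{belkin2019,haas2023}, and finite differences have long been used to localize radial basis functions \citep{dyn1986}. The main point here is that no other arrangement of the centers does better.

Section \ref{sec: preliminaries} collects the facts about Mat\'ern kernels that we use. Section \ref{sec: main results} derives the main results from four lemmas, which are proved in Section \ref{sec: proofs}. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on the sample size, the data, the centers or the length scales involved, and $A\asymp B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $|\cdot|$, and $B(x,r)$ is the open Euclidean ball.

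\section{Preliminaries}\label{sec: preliminaries}

Fix $a>0$ and a bandwidth $\ell>0$. The Mat\'ern kernel on $\bR^D$ is
\[
K(x,z)=\Phi(x-z),\qquad \Phi(y)=(|y|/\ell)^{a/2}\,\mathsf K_{a/2}(|y|/\ell),
\]
where $\mathsf K_{a/2}$ is the modified Bessel function of the second kind. For $a=1$ it is a multiple of the Laplace kernel $e^{-|x-z|/\ell}$. The Fourier transform of $\Phi$ is a positive multiple of $(\ell^{-2}+|\xi|^2)^{-(a+D)/2}$ \citep[Chapter 6]{wendland2004}. We restrict $K$ to a set $\cX\subseteq\bR^D$ of dimension $d\ge1$ and put
\[
s:=(a+d)/2,\qquad \beta:=2s/d.
\]

\begin{assumption}[Input space]\label{ass space}
One of the following holds.
\begin{itemize}
\item[(M)] $\cX$ is a compact connected smooth submanifold of $\bR^D$ without boundary.
\item[(D)] $D=d$, $\cX$ is a bounded connected open set with smooth boundary, and $s$ is an integer.
\end{itemize}
The input distribution $\nu$ has a density with respect to the volume measure $dx$ of $\cX$, and this density is bounded above and below by positive constants.
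\end{assumption}

This assumption is in force throughout. On a Euclidean space of any dimension, define
\[
\phi(y):=\begin{cases}|y|^a,& a\notin\{2,4,\dots\},\\ |y|^a\log|y|,& a\in\{2,4,\dots\},\end{cases}\qquad \phi(0):=0.
\]
The function $\phi$ is continuous, and its weak derivatives of order at most $k-2$ are locally bounded. This is the origin of the number $k$ in (\ref{threshold}). The series expansion of the Bessel function gives $\Phi=\Phi_0+\Phi_1\phi$, where $\Phi_0,\Phi_1\in C^\infty(\bR^D)$ are radial and $\Phi_1(0)\neq0$. Hence, for $0<r\le1$,
\begin{equation}\label{scaling}
\Phi(y)=\Phi_{0,r}(y)+r^a\Phi_1(y)\phi(y/r),
\end{equation}
where $\Phi_{0,r}(y)=\Phi_0(y)+(\log r)|y|^a\Phi_1(y)$ if $a$ is an even integer, and $\Phi_{0,r}=\Phi_0$ otherwise. On bounded sets, $\Phi_{0,r}$ and each of its derivatives is $O(1+|\log r|)$. The same expansion shows that, for every integer $q>a$ and for $y\ne0$ in a bounded set,
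\begin{equation}\label{derivatives}
|\partial^\alpha\Phi(y)|\lesssim|y|^{a-q},\qquad |\alpha|\le q.
\end{equation}

The reproducing kernel Hilbert space $\cH$ of $K$ on $\cX$ is the Sobolev space $H^s(\cX)$ with an equivalent norm; see \citep{fuselier2012} for (M) and \citep[Chapter 10]{wendland2004} for (D). The operator $T_\nu f=\int K(\cdot,z)f(z)d\nu(z)$ is injective on $L^2(\nu)$, since the Fourier transform of $\Phi$ is positive. Its eigenfunctions $e_j\in\cH$ therefore form an orthonormal basis of $L^2(\nu)$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ are the squared singular values of the embedding $\cH\hookrightarrow L^2(\nu)$, so $\mu_j\asymp j^{-\beta}$. For $\gamma\ge0$, the power space $[\cH]^\gamma_\nu$ of \citet{steinwart2012} consists of the functions with
\[
\|f\|_\gamma^2:=\sum_{j=1}^\infty\mu_j^{-\gamma}\langle f,e_j\rangle_{L^2(\nu)}^2<\infty.
\]
A numerical subscript on a norm always refers to this scale. Thus $\|\cdot\|_0$ is the norm of $L^2(\nu)$, $\|\cdot\|_1$ is the norm of $\cH$, and $\|T_\nu f\|_2=\|f\|_0$. By interpolation, $[\cH]_\nu^\gamma=H^{\gamma s}(\cX)$ with equivalent norms for $0\le\gamma\le1$. With $t=\gamma s$ we have $\gamma\beta=2t/d$, and $\gamma<1/\beta$ means $t<d/2$.

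We also need the inverse of the operator $T\psi:=\int_\cX K(\cdot,z)\psi(z)dz$.

\begin{proposition}\label{elliptic}
The operator $T:L^2(\cX)\to H^{2s}(\cX)$ is bounded, and $[\cH]_\nu^\gamma$ is continuously embedded in $H^{\gamma s}(\cX)$ for $0\le\gamma\le2$. In case \textnormal{(M)}, $T$ is invertible on distributions. Its inverse $L$ is bounded from $H^{2s}(\cX)$ to $L^2(\cX)$, and off the diagonal the Schwartz kernel of $L$ is a function bounded by $C|x-z|^{-d-2s}$. In case \textnormal{(D)}, a multiple $L$ of the differential operator $(\ell^{-2}-\Delta)^s$ satisfies $L\Phi=\delta_0$ on $\bR^d$.
\end{proposition}

\begin{proof}
In case (D), the statements about $T$ and $L$ follow from the Fourier transform of $\Phi$. In case (M), we use the standard theory of pseudodifferential operators \citep[Chapter 7]{taylor2011}. In local coordinates, the singular part $\Phi_1\phi$ of the kernel has an expansion in homogeneous terms of degrees $a,a+1,\dots$, together with polynomial multiples of the logarithm if $a$ is even. Hence $T$ is a classical pseudodifferential operator of order $-d-a=-2s$. Its principal symbol is $\Phi_1(0)$ times the Fourier transform of $\phi$ on the tangent space, which is a nonzero multiple of $|\xi|^{-2s}$. So $T$ is elliptic. It is also self-adjoint and injective, and therefore has an inverse, which is a pseudodifferential operator of order $2s$. Every such operator has the stated mapping property and kernel bound.

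In both cases $T_\nu f=T(f\,d\nu/dx)$, which gives the embedding for $\gamma=2$. The other values follow by interpolation with $\gamma=0$.
\end{proof}

\section{Main results}\label{sec: main results}

Let $P$ have marginal $\nu$ and satisfy $\bE[y^2]<\infty$. The lower bound uses the following condition on the noise.

\begin{assumption}[Noise condition]\label{ass noise}
There is $\sigma>0$ such that, for $\nu$-almost every $x$, the conditional law of $y$ given $x$ has a Lebesgue density bounded by $1/\sigma$.
\end{assumption}

Gaussian noise with variance at least $\sigma^2$ is an example. The condition is stronger than the lower bound on the variance used by \citet{yang2025}. We explain at the end of this section why a variance bound is not enough here.

The first lemma says that $k-1$ centers cannot form a spike, whatever the other centers do. Bernstein-type inequalities for kernel expansions usually have constants that depend on the separation of the centers \citep{mhaskar2010}. Here the centers may be arbitrarily close to each other, and only their number near each evaluation point is restricted. The proof is in Subsection \ref{sec: sampling}.

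\begin{lemma}\label{sampling}
Let $0<r\le1$, and let $S\subseteq\cX$ be a set whose points are at distance at least $2r$ from each other. In case \textnormal{(D)}, suppose that $B(x,r)\subseteq\cX$ for $x\in S$. Let $f=\sum_{j=1}^mc_jK_{z_j}\in\Sigma_m$, where $m$ is arbitrary, and suppose that each ball $B(x,r)$, $x\in S$, contains at most $k-1$ of the centers. Then, for every $p\in[\cH]_\nu^2$,
\[
r^d\sum_{x\in S}|f(x)-p(x)|^2\lesssim\|f-p\|_0^2+r^{4s}\|p\|_2^2 .
\]
\end{lemma}

An estimator can decide which observations receive few centers after seeing the labels. We therefore have to bound the number of noise values that a smooth function can approximately match. Counting problems of this kind were studied for curves and surfaces by \citet{arias2005}. We need the following version for ellipsoids, which is proved in Subsection \ref{sec: counting}.

\begin{lemma}\label{counting}
Let $Y_1,\dots,Y_n$ be independent random variables with densities bounded by $1$. Let $\eta_1,\dots,\eta_n\ge0$, let $M$ be a matrix with $n$ rows and Frobenius norm $W$, and put $\cG=\{Mb:|b|\le1\}$. Then, with an absolute constant,
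\[
\bE\max_{g\in\cG}\#\{i:|Y_i-g_i|\le\eta_i\}\lesssim\sum_{i=1}^n\eta_i+n^{1/3}W^{2/3}.
\]
\end{lemma}

The part of $f_P^*$ that oscillates faster than the spacing of the inputs contributes a remainder term. For $f_P^*\in[\cH]_\nu^\gamma$ with $\gamma<2$, define
\[
\omega_n:=\mu_n^{-\gamma}\sum_{j=1}^\infty\min\{1,\mu_n/\mu_j\}^2\langle f_P^*,e_j\rangle_{L^2(\nu)}^2 .
\]
Since $\min\{1,u\}^2\le u^\gamma$, dominated convergence gives $\omega_n\to0$. If $f_P^*\in[\cH]_\nu^{\gamma_0}$ with $\gamma\le\gamma_0\le2$, then $\min\{1,u\}^2\le u^{\gamma_0}$ gives $\omega_n\lesssim n^{-\beta(\gamma_0-\gamma)}$.

\begin{theorem}\label{lower theorem}
Let Assumption \ref{ass noise} hold, $0\le\gamma<1/\beta$ and $f_P^*\in[\cH]_\nu^\gamma$. There are constants $c,C>0$, depending only on $\cX$, $K$, $\nu$ and $\gamma$, with the following property. Let $n\ge2$, $\delta\in(0,1)$, $\epsilon>0$ and $m\le(k-\epsilon)n$. In case \textnormal{(D)}, suppose also that $\delta\epsilon\ge Cn^{-1/d}$. Then, with probability at least $1-\delta$, every interpolating $f\in\Sigma_m$ satisfies
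\[
\|f-f_P^*\|_\gamma^2\ge c\,\sigma^2\delta^3\epsilon^3n^{\gamma\beta}-\omega_n .
\]
\end{theorem}

\begin{proof}
Put $h=n^{-1/d}$, so that $h^{2s}\asymp\mu_n$. The inputs are almost surely distinct. Let $r_i$ be the largest number of the form $2^{-l}h$, $l=0,1,\dots$, such that $2r_i\le\min_{j\ne i}|x_i-x_j|$, and put $\theta_i=(r_i/h)^d$. If $\theta_i\le\theta<1$, then another input lies within distance $4h\theta^{1/d}$ of $x_i$. Hence $\bP[\theta_i\le\theta]\lesssim\theta$, and
\begin{equation}\label{theta moment}
\bE[\theta_i^{-3/4}]\lesssim1 .
\end{equation}
Let $N_\partial=0$ in case (M). In case (D), let $N_\partial$ be the number of inputs at distance less than $h$ from the boundary, so that $\bE N_\partial\lesssim nh$.

Fix $\tau>0$, to be chosen at the end, and put $R^2=\sigma^2\tau^3n^{\gamma\beta}$. Suppose that some interpolating $f\in\Sigma_m$ satisfies
\begin{equation}\label{small error}
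\|f-f_P^*\|_\gamma^2+\omega_n\le R^2 .
\end{equation}
Let $I$ be the set of indices $i$, not counted in $N_\partial$, for which $B(x_i,r_i)$ contains at most $k-1$ centers of $f$. The balls $B(x_i,r_i)$ are disjoint, so at most $m/k$ of them contain $k$ or more centers. Therefore
\begin{equation}\label{many deficient}
\#I\ge\epsilon n/k-N_\partial .
\end{equation}

Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $\spn\{e_1,\dots,e_n\}$, and let $p=\Pi f$. Writing $f=(f-f_P^*)+f_P^*$ and using (\ref{small error}), we obtain
\[
\|f-p\|_0^2+\mu_n^2\|p\|_2^2=\sum_{j=1}^\infty\min\{1,\mu_n/\mu_j\}^2\langle f,e_j\rangle_{L^2(\nu)}^2\le2\mu_n^\gamma R^2\lesssim\sigma^2\tau^3 .
\]
For each $l\ge0$, apply Lemma \ref{sampling} with $r=2^{-l}h$ and $S=\{x_i:i\in I,\ r_i=r\}$. Since $f(x_i)=y_i$,
\[
\sum_{i\in I:\,r_i=2^{-l}h}\theta_i\,|y_i-p(x_i)|^2\lesssim n\sigma^2\tau^3 .
\]
We multiply by $\theta_i^{1/2}=2^{-ld/2}$ and sum over $l$, which gives
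\[
\sum_{i\in I}\theta_i^{3/2}|y_i-p(x_i)|^2\le C_1n\sigma^2\tau^3 .
\]
Put $\eta_i=\tau\theta_i^{-3/4}$. It follows that $|y_i-p(x_i)|\le\sigma\eta_i$ for all but at most $C_1\tau n$ indices $i\in I$.

To count these indices, define
\[
Y_i=\frac{y_i-(\Pi f_P^*)(x_i)}{\sigma},\qquad M=\frac R\sigma\big(\mu_j^{\gamma/2}e_j(x_i)\big)_{i,j=1}^n ,
\]
and let $\cG$ and $W$ be as in Lemma \ref{counting}. Put $Z=\max_{g\in\cG}\#\{i:|Y_i-g_i|\le\eta_i\}$. By (\ref{small error}), the vector with entries $g_i=\sigma^{-1}(\Pi(f-f_P^*))(x_i)$ belongs to $\cG$, and $Y_i-g_i=(y_i-p(x_i))/\sigma$. Together with (\ref{many deficient}), this shows that
\begin{equation}\label{necessary}
\epsilon n/k\le N_\partial+C_1\tau n+Z .
\end{equation}

The right side of (\ref{necessary}) does not depend on $f$. Given the inputs, $M$ and the $\eta_i$ are fixed, and the $Y_i$ are independent with densities bounded by $1$. Moreover, $\gamma\beta<1$ implies
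\[
\bE W^2=\frac{R^2}{\sigma^2}\,n\sum_{j=1}^n\mu_j^\gamma\lesssim\tau^3n^2 .
\]
Lemma \ref{counting}, the bound (\ref{theta moment}) and Jensen's inequality give $\bE Z\lesssim\tau n$. By Markov's inequality, the probability of (\ref{necessary}) is at most $C_2\tau/\epsilon$ in case (M) and at most $C_2(\tau+h)/\epsilon$ in case (D). With $\tau=\delta\epsilon/(2C_2)$ and $C=2C_2$, this probability is at most $\delta$. When (\ref{necessary}) fails, no interpolating $f\in\Sigma_m$ satisfies (\ref{small error}), and the theorem follows.
\end{proof}

Since $k\ge2$, the choice $\epsilon=1$ covers the minimum-norm interpolant. The theorem bounds the error itself, rather than its average over the noise, and it includes the case $\gamma=0$.

We turn to the constructions. The next lemma says that, if there is already a center at $x_i$, then $k-1$ further centers fit the label $y_i$ at an arbitrarily small cost. It is proved in Subsection \ref{sec: spikes}.

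\begin{lemma}\label{spikes}
Let $0\le\gamma<1/\beta$, let $x_1,\dots,x_n$ be distinct, and let $J\subseteq\{1,\dots,n\}$. Let $\cZ\subseteq\cX$ be a finite set that contains $x_i$ for all $i\notin J$, and put $V=\spn\{K_z:z\in\cZ\}$. Suppose that $g\mapsto(g(x_i))_{i\in J}$ maps $V$ onto $\bR^J$, and that $f_0\in V$ satisfies $f_0(x_i)=y_i$ for $i\in J$. Then, with $m=\#\cZ+(k-1)(n-\#J)$, there are interpolating functions $f\in\Sigma_m$ for which $\|f-f_0\|_\gamma$ is arbitrarily small.
\end{lemma}

To go below $kn$ centers, we fit some labels using only the centers that are already located at nearby inputs. The following lemma, proved in Subsection \ref{sec: bumps}, describes configurations for which this is stable.

\begin{lemma}\label{bumps}
There is an integer $N$ such that, for all large $n$, there are an index set $\Gamma$ with $\#\Gamma\asymp n$ and disjoint open sets $U_{v,l}\subseteq\cX$, $v\in\Gamma$, $0\le l\le N$, with $\nu(U_{v,l})\asymp1/n$ and the following property. For any $\Gamma'\subseteq\Gamma$, any points $z_{v,l}\in U_{v,l}$ and any $w\in\bR^{\Gamma'}$, there is $g\in\spn\{K_{z_{v,l}}:v\in\Gamma',\ 1\le l\le N\}$ such that
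\[
g(z_{v,0})=w_v\quad(v\in\Gamma'),\qquad \|g\|_\gamma^2\lesssim n^{\gamma\beta-1}|w|^2\quad(0\le\gamma\le1).
\]
\end{lemma}

This is useful when some of the noise values are small. We guarantee that by a condition complementary to Assumption \ref{ass noise}. Gaussian noise of fixed variance satisfies both.

\begin{assumption}[Small noise values]\label{ass small}
There is $b>0$ such that, for $\nu$-almost every $x$, the conditional law of $y-f_P^*(x)$ given $x$ has a density that is at least $b$ on $[-2b,2b]$.
\end{assumption}

\begin{theorem}\label{upper theorem}
Let $0\le\gamma<1/\beta$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item For any estimator $\widetilde f_n\in\spn\{K_{x_1},\dots,K_{x_n}\}$ and any $\tau_n>0$, there is an interpolating estimator $f_n\in\Sigma_{kn}$ with $\|f_n-\widetilde f_n\|_\gamma\le\tau_n$ almost surely.

\item Let Assumption \ref{ass small} hold and put $n_1=\lfloor n/2\rfloor$. Let $\widetilde f_n\in\spn\{K_{x_1},\dots,K_{x_{n_1}}\}$ depend only on the first $n_1$ observations, and suppose that $\|\widetilde f_n-f_P^*\|_0\to0$ in probability. There are constants $\epsilon_0,C>0$ such that, whenever $\epsilon_n\le\epsilon_0$ and $n\epsilon_n\to\infty$, there are interpolating estimators $f_n$ with at most $(k-\epsilon_n)n$ centers and
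\[
\bP\big[\|f_n-\widetilde f_n\|_\gamma^2\le C\epsilon_n^3n^{\gamma\beta}\big]\to1 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Lemma \ref{spikes} with $J=\emptyset$, $\cZ=\{x_1,\dots,x_n\}$ and $f_0=\widetilde f_n$.

For part (2), take the sets of Lemma \ref{bumps}. Call $v\in\Gamma$ occupied if each of $U_{v,1},\dots,U_{v,N}$ contains one of the first $n_1$ inputs. Split these inputs into $N$ groups of nearly equal size. The $l$-th group meets $U_{v,l}$ with probability bounded below, and the groups are independent. Hence the expected number of occupied indices is $\gtrsim n$. Moving one input changes this number by at most one, so its variance is $O(n)$ by the Efron--Stein inequality. Also, $\nu(|\widetilde f_n-f_P^*|>b)\le b^{-2}\|\widetilde f_n-f_P^*\|_0^2\to0$ in probability. Consequently, there is $c_1>0$ such that, with probability tending to one,
\begin{equation}\label{good region}
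\nu\Big(\{|\widetilde f_n-f_P^*|\le b\}\cap\bigcup_{v\text{ occupied}}U_{v,0}\Big)\ge c_1 .
\end{equation}

Condition on the first $n_1$ observations and suppose that (\ref{good region}) holds. For $0<\eta\le b$ and occupied $v$, let
\[
E_v=\{(x,y):x\in U_{v,0},\ |y-\widetilde f_n(x)|\le\eta\},\qquad \pi_v=P(E_v).
\]
Then $\pi_v\lesssim1/n$, and Assumption \ref{ass small} gives $\sum_v\pi_v\ge2bc_1\eta$. Let $Q$ be the number of occupied $v$ for which $E_v$ contains one of the last $n-n_1$ observations. For some $c_2>0$,
\[
\bE Q=\sum_v\big(1-(1-\pi_v)^{n-n_1}\big)\ge c_2\eta n .
\]
The sets $E_v$ are disjoint and $1-\pi_v-\pi_{v'}\le(1-\pi_v)(1-\pi_{v'})$. So the indicators that make up $Q$ have non-positive covariances, and the variance of $Q$ is at most $\bE Q$. Put $\epsilon_0=\min\{1,bc_2/2\}$ and $\eta=2\epsilon_n/c_2$. By Chebyshev's inequality, $Q\ge n\epsilon_n$ with probability at least $1-2/(n\epsilon_n)$.

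On this event there is a set $J\subseteq\{n_1+1,\dots,n\}$ of size $\lceil n\epsilon_n\rceil$ whose inputs lie in distinct sets $U_{v,0}$ with $v$ occupied, and whose residuals $y_i-\widetilde f_n(x_i)$ are at most $\eta$ in absolute value. Such a set can be found without knowing $\eta$, by making the largest residual as small as possible. Lemma \ref{bumps} shows that arbitrary values at these inputs are attained by functions in $\spn\{K_{x_1},\dots,K_{x_{n_1}}\}$. In particular, the residuals are attained by a function $g$ with
\[
\|g\|_\gamma^2\lesssim n^{\gamma\beta-1}\lceil n\epsilon_n\rceil\eta^2\lesssim\epsilon_n^3n^{\gamma\beta}.
\]
Apply Lemma \ref{spikes} with $\cZ=\{x_i:i\notin J\}$ and $f_0=\widetilde f_n+g$. It gives an interpolating $f_n$ with at most $k(n-\#J)\le(k-\epsilon_n)n$ centers and $\|f_n-f_0\|_\gamma^2\le\epsilon_n^3$. If no suitable $J$ exists, let $f_n$ be the minimum-norm interpolant, which has $n\le(k-\epsilon_n)n$ centers.
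\end{proof}

We now take $\widetilde f_n$ to be the kernel ridge regression estimator, which minimizes the mean squared training error plus $\lambda\|f\|_\cH^2$. Suppose that the noise is Gaussian with fixed variance and $f_P^*\in[\cH]_\nu^{\gamma_0}$ with $1/\beta<\gamma_0\le2$. For $\lambda\asymp n^{-1/(\gamma_0+1/\beta)}$, its squared error in the $\gamma$-norm is $O_\bP(\rho_n)$, where
\[
\rho_n:=n^{-(\gamma_0-\gamma)/(\gamma_0+1/\beta)},
\]
and this is the minimax rate \citep[Theorems 1 and 2]{fischer2020}. Below, consistency means that $\|f_n-f_P^*\|_\gamma\to0$ in probability.

\begin{corollary}\label{main corollary}
Let Assumptions \ref{ass noise} and \ref{ass small} hold, $0\le\gamma<1/\beta$ and $f_P^*\in[\cH]_\nu^\gamma$. Let $m_n\ge n$.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\limsup m_n/n<k$, then for every $\delta\in(0,1)$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$, every interpolating $f\in\Sigma_{m_n}$ has $\|f-f_P^*\|_\gamma^2\ge c\,\sigma^2n^{\gamma\beta}$.

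\item Suppose that \textnormal{(M)} holds, or that \textnormal{(D)} holds and $\gamma s<3/2$. Consistent interpolating estimators $f_n\in\Sigma_{m_n}$ exist if and only if
\[
(kn-m_n)_+=o\big(n^{1-\gamma\beta/3}\big).
\]

\item Suppose that the noise is Gaussian with fixed variance and $f_P^*\in[\cH]_\nu^{\gamma_0}$ with $1/\beta<\gamma_0\le2$. Interpolating estimators $f_n\in\Sigma_{m_n}$ with $\|f_n-f_P^*\|_\gamma^2=O_\bP(\rho_n)$ exist if
\[
(kn-m_n)_+=O\big(n^{1-\gamma\beta/3}\rho_n^{1/3}\big).
\]
In case \textnormal{(M)}, this condition is also necessary.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem \ref{lower theorem} and $\omega_n\to0$.

If the condition in (2) fails, then along a subsequence $m_n\le(k-\epsilon_n)n$ with $\epsilon_n=c'n^{-\gamma\beta/3}$ and $c'>0$. In case (D), $\gamma s<3/2$ means $\gamma\beta/3<1/d$, so Theorem \ref{lower theorem} applies for large $n$. With $\delta=1/2$, it excludes consistency. If the condition holds, put $\epsilon_n=\max\{k-m_n/n,\ n^{-1/2}\}$, so that $\epsilon_n^3n^{\gamma\beta}\to0$. By Theorem \ref{upper theorem}(2), it is enough to check that the kernel ridge regression estimator $\widehat f_{n,\lambda}$ is consistent for some $\lambda=\lambda_n$. Let $f_\lambda=(T_\nu+\lambda)^{-1}T_\nu f_P^*$. Dominated convergence gives $\|f_\lambda-f_P^*\|_\gamma\to0$ as $\lambda\to0$. With the positive semi-definite operator $C_nf=\frac1n\sum_if(x_i)K_{x_i}$ on $\cH$, we have
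\[
(C_n+\lambda)(\widehat f_{n,\lambda}-f_\lambda)=\frac1n\sum_{i=1}^n\big((y_i-f_\lambda(x_i))K_{x_i}-\lambda f_\lambda\big).
\]
The summands are independent and centered, with second moment at most $\Phi(0)\bE[y^2]$. Hence $\bE\|\widehat f_{n,\lambda}-f_\lambda\|_\cH^2\lesssim1/(n\lambda^2)$, and $\lambda=n^{-1/4}$ works.

For (3), apply Theorem \ref{upper theorem}(2) with $\epsilon_n$ a large multiple of $(n^{-\gamma\beta}\rho_n)^{1/3}$. This sequence tends to zero and is at least $n^{-2/3}$. Conversely, if the condition fails, then $(k-m_n/n)^3n^{\gamma\beta}/\rho_n\to\infty$ along a subsequence. Since $\omega_n\lesssim n^{-\beta(\gamma_0-\gamma)}\le\rho_n$, Theorem \ref{lower theorem} excludes the rate $\rho_n$ in case (M).
\end{proof}

Here are two examples, stated in terms of the Sobolev index $t=\gamma s<d/2$.

\begin{example}[Dot-product kernels]
On $\bS^d\subseteq\bR^{d+1}$, every Mat\'ern kernel is a dot-product kernel. The Laplace kernel has $a=1$ and $k=3$. Under Gaussian noise, every interpolating combination of $2.99n$ Laplace kernels has squared $H^t$ error of order at least $n^{2t/d}$, while $3n$ kernels suffice for the minimax rate. Consistency in $H^t$ is possible exactly when
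\[
m\ge3n-o\big(n^{1-2t/(3d)}\big).
\]
For the smoothness parameters $3/2$ and $5/2$, the leading term is $5n$ and $7n$. For smoothness parameters below $1/2$, it is $2n$. The threshold is not determined by the eigenvalue decay and the embedding index, which are the quantities used in \citep{yang2025}. Indeed, the kernels with $a=d$ all have $\beta=2$ and embedding index $1/2$, but $k=3$ for $d=1$ and $k=5$ for $d=3$.
\end{example}

\begin{example}[Euclidean domains]
For odd $d$, case (D) contains the Laplace kernel, which is the kernel studied by \citet{rakhlin2019}, and the Mat\'ern kernels with smoothness parameters $3/2$ and $5/2$. The thresholds are again $3n$, $5n$ and $7n$. For $d=1$, these are the familiar numbers of knots of a linear, cubic and quintic B-spline. Our results show that extra dimensions do not allow a more economical spike, and that sharing centers between observations does not change the leading term.
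\end{example}

We close with three comments on the assumptions. First, a lower bound on the noise variance cannot replace Assumption \ref{ass noise}. Let $y$ be independent of $x$ and equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. Lemma \ref{spikes}, with $f_0=0$, $J=\{i:y_i=0\}$ and $\cZ=\{x_1,\dots,x_n\}$, gives a consistent interpolant with about $(k+1)n/2<kn$ centers. Second, for $\gamma>1/\beta$ the $\gamma$-norm dominates the uniform norm, so no interpolant is consistent, whatever the number of centers. We have not treated $\gamma=1/\beta$. Third, our lower bound does not cover Euclidean domains with non-integer $s$. The operator $L$ is then nonlocal, and the proof of Lemma \ref{sampling} would require control of $f$ outside $\cX$.

\section{Proofs of technical results}\label{sec: proofs}

\subsection{Proof of Lemma \ref{sampling}}\label{sec: sampling}

The idea is to remove the singularity of $K_x$ without changing its values at the centers. Fix $\chi\in C_c^\infty(B(0,1))$ on $\bR^D$ with $\chi=1$ on $B(0,1/2)$, and let $x\in S$. At most $k-1$ of the points $(z_j-x)/r$ lie in $B(0,1)$. By Proposition \ref{kergin}, there is a polynomial $Q_x$ of degree at most $k-2$, with coefficients $O(1)$, that agrees with $\phi$ at these points. Define
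\[
w_x(z)=r^a\Phi_1(z-x)\,\big[\chi(\phi-Q_x)\big]\Big(\frac{z-x}r\Big),\qquad u_x=K_x-w_x .
\]
The function $w_x$ is supported in $B(x,r)$, satisfies $|w_x|\lesssim r^a$, and vanishes at every center of $f$.

We first show that
\begin{equation}\label{u bound}
\|u_x\|_{H^{2s}(\cX)}\lesssim r^{-d/2}.
\end{equation}
Put $\phi_0=\chi Q_x$, and $\phi_l(\zeta)=(\chi(2^{-l}\zeta)-\chi(2^{1-l}\zeta))\phi(\zeta)$ for $l\ge1$. By (\ref{scaling}),
\[
u_x(z)=\Phi_{0,r}(z-x)+\sum_{l\ge0}r^a\Phi_1(z-x)\,\phi_l\Big(\frac{z-x}r\Big).
\]
All terms are smooth. The first has $H^{2s}(\cX)$ norm $O(1+|\log r|)$. For $l\ge1$, $\phi_l$ is supported in $\{2^{l-2}\le|\zeta|\le2^l\}$, so only the indices with $\rho:=2^lr\lesssim1$ contribute on $\cX$. The $l$-th summand vanishes outside $B(x,\rho)$, and its derivatives of order $j$ are $O((1+l)\rho^{a-j})$. Its $H^j(\cX)$ norm is therefore $O((1+l)\rho^{a-j+d/2})$ for every integer $j\ge0$. By interpolation and $2s=a+d$, its $H^{2s}(\cX)$ norm is $O((1+l)\rho^{-d/2})$. Summing over $l$ proves (\ref{u bound}).

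Let $\psi_x=Lu_x$, with $L$ from Proposition \ref{elliptic}. By (\ref{u bound}), $\|\psi_x\|_{L^2(\cX)}\lesssim r^{-d/2}$. We claim that $T\psi_x=u_x$ on $\cX$ and that
\begin{equation}\label{psi tail}
|\psi_x(z)|\lesssim r^{-d}(1+|z-x|/r)^{-d-2s}\qquad\text{if }|z-x|\ge2r .
\end{equation}
In case (M), the identity holds because $L=T^{-1}$. Since $LK_x=\delta_x$, we have $\psi_x=-Lw_x$ away from $x$. The kernel bound for $L$ and $\int|w_x|\lesssim r^{a+d}=r^{2s}$ then give (\ref{psi tail}). In case (D), $u_x$ is a Schwartz function on $\bR^d$, so $u_x=\Phi*Lu_x$. Since $L$ is a differential operator, $Lu_x=\delta_x-Lw_x$ is supported in $B(x,r)\subseteq\cX$. Both claims follow.

Now let $b\in\bR^S$. The balls $B(x,2r)$, $x\in S$, have bounded overlap. We use the $L^2$ bound on $\psi_x$ inside these balls, and (\ref{psi tail}) with Proposition \ref{decay sums} outside them. This gives the first of the two estimates
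\begin{equation}\label{synthesis}
\Big\|\sum_{x\in S}b_x\psi_x\Big\|_{L^2(\cX)}\lesssim r^{-d/2}|b|,\qquad
\Big\|\sum_{x\in S}b_xw_x\Big\|_{L^2(\cX)}\lesssim r^{2s-d/2}|b| .
\end{equation}
The second holds because the $w_x$ have disjoint supports.

Since $w_x$ vanishes at the centers and $u_x=T\psi_x$,
\[
f(x)=\sum_{j=1}^mc_jK_x(z_j)=\sum_{j=1}^mc_ju_x(z_j)=\int_\cX f\psi_x\,dz .
\]
We can write $p=Tg$ with $\|g\|_{L^2(\cX)}\lesssim\|p\|_2$. By the symmetry of $T$,
\[
p(x)=\int_\cX g\,(u_x+w_x)\,dz=\int_\cX p\,\psi_x\,dz+\int_\cX g\,w_x\,dz .
\]
Subtracting the two identities and using (\ref{synthesis}), we obtain
\[
\sum_{x\in S}b_x\big(f(x)-p(x)\big)\lesssim r^{-d/2}\big(\|f-p\|_0+r^{2s}\|p\|_2\big)|b| .
\]
The choice $b_x=f(x)-p(x)$ proves the lemma.

\subsection{Proof of Lemma \ref{counting}}\label{sec: counting}

The case $W=0$ is immediate. Otherwise, fix $\lambda>0$ and let $\cN$ be a maximal subset of $\cG$ whose points are at distance at least $\lambda\sqrt n$ from each other. For a standard Gaussian vector $G$, we have $\bE\sup_{g\in\cG}\langle G,g\rangle=\bE|M^\top G|\le W$. Proposition \ref{empirical}(1) therefore gives
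\begin{equation}\label{net size}
\log\#\cN\lesssim\frac{W^2}{n\lambda^2}.
\end{equation}

Fix $g^0\in\cN$, and let $\cV=\{g-g^0:g\in\cG,\ |g-g^0|\le\lambda\sqrt n\}$. Put
\[
\xi_i=Y_i-g_i^0,\qquad \lambda_i=\max\{\lambda,2\eta_i\},\qquad \kappa_i=\xi_i^{-1}\one\{|\xi_i|>\lambda_i\}.
\]
The function $F(u)=\min\{1,(4|u|-1)_+\}$ is $4$-Lipschitz, vanishes for $|u|\le1/4$ and equals $1$ for $|u|\ge1/2$. Define
\[
H_i(v)=\one\{|\xi_i|\le\lambda_i\}+F(\kappa_iv_i)\in[0,1],\qquad Z(g^0)=\max_{v\in\cV}\sum_{i=1}^nH_i(v).
\]
If $|\xi_i-v_i|\le\eta_i$, then either $|\xi_i|\le\lambda_i$, or $|\xi_i|>\lambda_i$ and $|v_i|\ge|\xi_i|/2$. In both cases $H_i(v)=1$. Every $g\in\cG$ is within distance $\lambda\sqrt n$ of a point of $\cN$, so the maximum in the lemma is at most $\max_{g^0\in\cN}Z(g^0)$.

Next we bound $\bE Z(g^0)$. The density of $\xi_i$ is at most $1$, so
\[
\bP[|\xi_i|\le\lambda_i]\le2\lambda+4\eta_i,\qquad
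\bE F(\kappa_iv_i)\le\bP[|\xi_i|\le4|v_i|]\le8|v_i|,\qquad
\bE\kappa_i^2\le\frac2\lambda .
\]
Every $v\in\cV$ satisfies $\sum_i|v_i|\le\lambda n$ and has the form $Mb$ with $|b|\le2$. Let $\varsigma_i$ be independent random signs. By Proposition \ref{empirical}(2),
\begin{align*}
\bE\max_{v\in\cV}\sum_{i=1}^nF(\kappa_iv_i)
&\le8\lambda n+8\,\bE\max_{v\in\cV}\sum_{i=1}^n\varsigma_i\kappa_iv_i\\
&\le8\lambda n+16\,\bE\big|M^\top(\varsigma_i\kappa_i)_{i=1}^n\big|
\le8\lambda n+16W\sqrt{2/\lambda}.
\end{align*}
Hence $\bE Z(g^0)\lesssim\sum_i\eta_i+\lambda n+W\lambda^{-1/2}$.

Finally, Jensen's inequality, Proposition \ref{empirical}(3) and (\ref{net size}) give
\begin{align*}
\bE\max_{g^0\in\cN}Z(g^0)&\le\log\sum_{g^0\in\cN}\bE e^{Z(g^0)}
\le\log\#\cN+(e-1)\max_{g^0\in\cN}\bE Z(g^0)\\
&\lesssim\sum_{i=1}^n\eta_i+\frac{W^2}{n\lambda^2}+\lambda n+\frac W{\sqrt\lambda}.
\end{align*}
For $\lambda=(W/n)^{2/3}$, each of the last three terms equals $n^{1/3}W^{2/3}$.

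\subsection{Proof of Lemma \ref{spikes}}\label{sec: spikes}

Let $x\in\cX$. We first construct, for small $\tau>0$, functions $S_{x,\tau}\in\Sigma_k$ that have $x$ among their centers and satisfy
\begin{equation}\label{spike properties}
S_{x,\tau}(x)=1,\qquad S_{x,\tau}(z)\to0\quad(z\ne x),\qquad \|S_{x,\tau}\|_\gamma\to0\qquad\text{as }\tau\to0 .
\end{equation}
Let $z(\cdot)$ be a smooth unit-speed curve in $\cX$ with $z(0)=x$. For a function $F$ of one variable, consider the difference of order $k-1$,
\[
D_\tau F=\sum_{l=0}^{k-1}(-1)^{k-1-l}\binom{k-1}lF\big((l-l_0)\tau\big),
\]
where $l_0=1$ if $a$ is an odd integer and $l_0=0$ otherwise. Define $G_\tau(x')=D_\tau[K(x',z(\cdot))]$. Then $G_\tau\in\Sigma_k$, and $x$ is one of its centers.

If $F$ belongs to a H\"older class $C^{a'}$ near $0$ with non-integer $a'>a$, then Taylor's formula gives
\begin{equation}\label{smooth difference}
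|D_\tau F|\lesssim\tau^{\min\{a',k-1\}}\|F\|_{C^{a'}},\qquad\text{and}\qquad \tau^{\min\{a',k-1\}}=o(|\phi(\tau)|).
\end{equation}
The second relation holds because either $k-1>a$, or $k-1=a$ and $\phi$ contains the logarithm. In particular, $G_\tau(x')=o(|\phi(\tau)|)$ for each $x'\ne x$.

To estimate the norm, note that $\langle K_z,e_j\rangle_{L^2(\nu)}=\mu_je_j(z)$. Therefore
\[
\|G_\tau\|_\gamma=\Big(\sum_{j=1}^\infty\mu_j^{2-\gamma}\big(D_\tau[e_j(z(\cdot))]\big)^2\Big)^{1/2}
=\sup_{\|p\|_{2-\gamma}\le1}D_\tau[p(z(\cdot))].
\]
The condition $\gamma<1/\beta$ is equivalent to $(2-\gamma)s-d/2>a$. By Proposition \ref{elliptic} and the Sobolev embedding theorem, the unit ball of $[\cH]_\nu^{2-\gamma}$ is bounded in $C^{a'}$ for some non-integer $a'>a$. So (\ref{smooth difference}) gives $\|G_\tau\|_\gamma=o(|\phi(\tau)|)$.

At the point $x$, we use $|x-z(u)|=|u|(1+O(|u|))$ to write
\[
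K(x,z(u))=\Phi_0(x-z(u))+\Phi_1(0)\phi(u)+o(|u|^a).
\]
The first term is smooth, so $G_\tau(x)=\Phi_1(0)D_\tau\phi+o(|\phi(\tau)|)$. We have $|D_\tau\phi|\asymp|\phi(\tau)|$ for small $\tau$ in each of the three possible cases.
\begin{itemize}
\item If $a$ is not an integer, then $D_\tau\phi=\tau^aD_1\phi$. By the mean value theorem for differences, $D_1\phi=\phi^{(k-1)}(u)\ne0$ for some $u\in(0,k-1)$.
\item If $a$ is odd, then $D_\tau$ annihilates $u^a$, and $|u|^a-u^a$ is nonzero only at the node $-\tau$. Hence $|D_\tau\phi|=2\tau^a$.
\item If $a$ is even, then $k-1=a$ and $D_\tau\phi=\tau^a(a!\log\tau+D_1\phi)$.
\end{itemize}
Thus $S_{x,\tau}=G_\tau/G_\tau(x)$ satisfies (\ref{spike properties}).

For $i\in J$, choose $g_i\in V$ with $g_i(x_j)=\one\{i=j\}$ for all $j\in J$. We look for an interpolating function of the form
\[
f=f_0+\sum_{i\notin J}b_iS_{x_i,\tau}+\sum_{i\in J}b_ig_i .
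\]
Each spike adds at most $k-1$ centers to $\cZ$, so $f\in\Sigma_m$. The interpolation conditions form a square linear system for $b$. If the indices outside $J$ are listed first, its matrix converges, as $\tau\to0$, to the invertible matrix $\left(\begin{smallmatrix}I&*\\0&I\end{smallmatrix}\right)$. Its right side $(y_i-f_0(x_i))_i$ does not depend on $\tau$ and vanishes on $J$. Hence the system has a solution for small $\tau$, the solution stays bounded, and $b_i\to0$ for $i\in J$. By (\ref{spike properties}), $\|f-f_0\|_\gamma\to0$.

\subsection{Proof of Lemma \ref{bumps}}\label{sec: bumps}

Fix an integer $q\ge a+d+1$, and let $\cP$ be the space of polynomials on $\bR^d$ of degree less than $q$. The function $\phi$ is continuous on $\bR^d$ but not smooth, so it does not agree with a polynomial on $\bR^d\setminus\{0\}$. Hence, with $N=\dim\cP+1$, there are distinct nonzero points $\zeta_1,\dots,\zeta_N$ at which evaluation is an isomorphism from $\cP+\bR\phi$ to $\bR^N$. Put $\zeta_0=0$. By continuity, there is $\kappa>0$ such that the balls $B(\zeta_l,\kappa)$, $0\le l\le N$, are disjoint and the following holds. For all $\zeta_l'\in B(\zeta_l,\kappa)$, there are weights $\alpha_l=O(1)$ with
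\begin{equation}\label{weights}
\sum_{l=1}^N\alpha_l\,p(\zeta_l')=0\quad(p\in\cP),\qquad \sum_{l=1}^N\alpha_l\,\phi(\zeta_l'-\zeta_0')=1 .
\end{equation}

Let $\Psi$ be a smooth parametrization of an open part of $\cX$ by a neighborhood of $0\in\bR^d$, whose differential at $0$ is an isometry. Let $h=n^{-1/d}$. For a small constant $\varrho$ and a large constant $\Lambda$, chosen below, define
\[
\Gamma=\Lambda h\bZ^d\cap B(0,\varrho),\qquad U_{v,l}=\Psi\big(v+hB(\zeta_l,\kappa)\big).
\]
If $\Lambda>2(\max_l|\zeta_l|+\kappa)$ and $n$ is large, these sets are disjoint, $\nu(U_{v,l})\asymp1/n$ and $\#\Gamma\asymp n$. For $v\in\Gamma'$, write $z_{v,l}=\Psi(v+h\zeta_l')$, take the weights from (\ref{weights}), and put
\[
G_v=\frac{h^{-a}}{\Phi_1(0)}\sum_{l=1}^N\alpha_lK_{z_{v,l}} .
\]

By (\ref{weights}) and Taylor's formula for $F\circ\Psi$ at $v$, there is a constant $C_0$ such that all $z_{v,l}$ lie in $B(\Psi(v),C_0h)$ and, for every $F$ that is smooth on this ball,
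\begin{equation}\label{taylor}
\Big|\sum_{l=1}^N\alpha_lF(z_{v,l})\Big|\lesssim h^q\,\|F\|_{C^q(B(\Psi(v),C_0h))}.
\end{equation}
Apply (\ref{taylor}) to $F=\Phi_{0,h}(x-\cdot)$ and use (\ref{scaling}). Uniformly in $x\in\cX$, we obtain
\begin{equation}\label{near field}
G_v(x)=\sum_{l=1}^N\alpha_l\frac{\Phi_1(x-z_{v,l})}{\Phi_1(0)}\,\phi\Big(\frac{x-z_{v,l}}h\Big)+O\big(h^{q-a}(1+|\log h|)\big).
\end{equation}
Since $|z_{v,0}-z_{v,l}|/h=|\zeta_0'-\zeta_l'|(1+O(\varrho+h))$, formulas (\ref{weights}) and (\ref{near field}) show that $G_v(z_{v,0})\ge1/2$ if $\varrho$ is small and $n$ is large. Formula (\ref{near field}) also shows that $G_v(x)=O(1)$ for $|x-\Psi(v)|\le2C_0h$. For the other $x$, apply (\ref{taylor}) to $F=\Phi(x-\cdot)$ and use (\ref{derivatives}). Since $q-a\ge d+1$, we arrive at
\begin{equation}\label{bump decay}
|G_v(x)|\le C\big(1+|x-\Psi(v)|/h\big)^{-d-1},\qquad x\in\cX,
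\end{equation}
where $C$ does not depend on $\Lambda$.

Consider the matrix $A=(G_{v'}(z_{v,0}))_{v,v'\in\Gamma'}$. Its diagonal entries are at least $1/2$. By (\ref{bump decay}), the absolute row and column sums of its off-diagonal part are $O(\Lambda^{-d-1})$. We fix $\Lambda$ so large that they are at most $1/4$ and the points $\Psi(v)$ are at distance at least $h$ from each other. Then $A$ is invertible and $\|A^{-1}\|\le4$. With $b=A^{-1}w$, the function $g=\sum_vb_vG_v$ satisfies $g(z_{v,0})=w_v$.

By (\ref{bump decay}) and Proposition \ref{decay sums}, $\|g\|_0^2\lesssim h^d|w|^2$. The reproducing property and (\ref{bump decay}) give
\[
|\langle G_v,G_{v'}\rangle_\cH|\lesssim h^{-a}\max_l|G_v(z_{v',l})|\lesssim h^{-a}(1+|v-v'|/h)^{-d-1},
\]
so $\|g\|_1^2\lesssim h^{-a}|w|^2$. By H\"older's inequality,
\[
\|g\|_\gamma^2\le\|g\|_0^{2(1-\gamma)}\|g\|_1^{2\gamma}\lesssim h^{d-2s\gamma}|w|^2=n^{\gamma\beta-1}|w|^2 .
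\]

\appendix

\section{Useful inequalities}

The first proposition rests on the interpolation scheme of \citet{kergin1980}, which remains stable when the nodes approach each other.

\begin{proposition}\label{kergin}
For any set of at most $k-1$ points in the unit ball of $\bR^D$, there is a polynomial of degree at most $k-2$ that agrees with $\phi$ at these points and whose coefficients are bounded by a constant depending only on $a$ and $D$.
\end{proposition}

\begin{proof}
For the empty set, take the zero polynomial. Otherwise, let the points be $\zeta_0,\dots,\zeta_j$ with $j\le k-2$. For smooth $F$, the formula of \citet{micchelli1980} states that the polynomial
\[
Q(\zeta)=F(\zeta_0)+\sum_{l=1}^j\int_{\Delta_l}D^lF\Big(\zeta_0+\sum_{i=1}^lt_i(\zeta_i-\zeta_0)\Big)[\zeta-\zeta_0,\dots,\zeta-\zeta_{l-1}]\,dt
\]
agrees with $F$ at $\zeta_0,\dots,\zeta_j$. Here $D^lF$ is the $l$-th total derivative and $\Delta_l=\{t\in[0,1]^l:\sum_it_i\le1\}$. The coefficients of $Q$ are bounded by a constant times the $C^{k-2}$ norm of $F$ on the unit ball. Mollifications of $\phi$ have uniformly bounded $C^{k-2}$ norms on this ball and converge pointwise to $\phi$. A subsequential limit of the corresponding polynomials has the required properties.
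\end{proof}

\begin{proposition}\label{decay sums}
Let $0<r\le1$ and $q>d$, and let $S\subseteq\cX$ be a set whose points are at distance at least $r$ from each other. Then, for every $b\in\bR^S$,
\[
\int_\cX\Big(\sum_{x\in S}|b_x|\,(1+|z-x|/r)^{-q}\Big)^2dz\lesssim r^d|b|^2 .
\]
\end{proposition}

\begin{proof}
For $z\in\cX$, the volume of $\cX\cap B(z,\rho)$ is $\lesssim\rho^d$ for all $\rho>0$ and $\gtrsim\rho^d$ for $\rho\le1$. Hence $B(z,2^lr)$ contains $O(2^{ld})$ points of $S$. Summing over dyadic annuli gives $\sum_{x\in S}(1+|z-x|/r)^{-q}\lesssim1$ and $\int_\cX(1+|z-x|/r)^{-q}dz\lesssim r^d$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The last proposition lists standard facts, which can be found in \citep[Chapters 6, 11 and 13]{boucheron2013}. They are Sudakov's inequality, symmetrization followed by the contraction principle, and the exponential bound for self-bounding functions.

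\begin{proposition}\label{empirical}
Let $\cV\subseteq\bR^n$ be nonempty and compact.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item If $\cV$ contains $N$ points at distance at least $\rho$ from each other and $G$ is a standard Gaussian vector, then $\rho\sqrt{\log N}\le C\,\bE\max_{v\in\cV}\langle G,v\rangle$ for an absolute constant $C$.

\item Let $\kappa_1,\dots,\kappa_n$ be independent bounded random variables, and let $\varsigma_1,\dots,\varsigma_n$ be independent random signs, independent of the $\kappa_i$. If $F$ is $\Lambda$-Lipschitz and $F(0)=0$, then
\[
\bE\max_{v\in\cV}\sum_{i=1}^nF(\kappa_iv_i)\le\max_{v\in\cV}\sum_{i=1}^n\bE F(\kappa_iv_i)+2\Lambda\,\bE\max_{v\in\cV}\sum_{i=1}^n\varsigma_i\kappa_iv_i .
\]

\item If $H_1,\dots,H_n$ are independent random continuous functions from $\cV$ to $[0,1]$ and $Z=\max_{v\in\cV}\sum_iH_i(v)$, then $\log\bE e^Z\le(e-1)\bE Z$.
\end{enumerate}
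\end{proposition}

\end{document}
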